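# Anchors on One Side Make the Nash Equilibrium of the Sensor Network Localization Game Unique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor network localization (SNL) can be posed as a non-convex potential game in which each node fits its own position to the ranges it measures. We ask when this game has only one Nash equilibrium (NE). The nodes are uniformly scattered in a planar convex field and measure distances up to a range $r$. We prove that if the anchors form a graded layer of width $O(r)$ along the lower boundary of the field, and the number of nodes is at least a fixed power of $1/r$, then with high probability the NE is unique. This remains true under adversarial range and anchor errors whose allowed size does not shrink as nodes are added, and the position errors are at most proportional to the noise. Random best responses converge linearly to the NE from every initial guess in the field. Conversely, with too few or too concentrated anchors, the same networks have an NE far from the truth, although they are generically globally rigid.

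## I. Introduction

The data collected by a wireless sensor network are useful only if the nodes know where they are. Typically some nodes, the anchors, know their positions approximately, and the others measure distances to neighbors within radio range. The SNL problem is to recover the remaining positions. With exact data and generic positions, the solution is unique when the measurement graph is generically globally rigid [3]. The global least-squares solution is then stable under small noise [4].

Xu et al. [1], [2] model SNL as a potential game. Each non-anchor node chooses a position estimate and pays for the mismatch in its own squared ranges. They assert that generic global rigidity makes the NE unique [1, Theorems 1 and 2]. Such a result would be valuable, because nodes could then localize the network just by correcting their own estimates. However, the argument in [1] identifies NE with global minimizers of the potential, whereas an NE minimizes the potential only one node at a time. Part of a network can be folded over so that no single node gains by moving back.

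The potential is known as the squared stress. It has spurious local minima even on complete graphs [5], [6]. For complete graphs and exact data, they disappear when the points may move in a higher dimension [6], [7], and one extra dimension suffices [8]. These theorems do not cover limited range, anchors or noise. On random geometric graphs, guarantees are known for semidefinite programming [9], and for sequential lateration and the global minimizer of the stress [10]. They do not exclude other equilibria. Global convergence of gradient descent is known for a single unknown node in suitable regions [11]. For networks, exact node-by-node minimization has been observed to reach the global optimum often in simulations [12].

The objective of this paper is to prove uniqueness of the NE on range-limited networks, with the payoffs of [1] unchanged and without raising the dimension. We show that a vanishing fraction of anchors, placed along one side of the field, is enough. We also obtain a globally convergent distributed NE-seeking algorithm for noisy data, which [1] lists as future work. To our knowledge, these are the first such guarantees on random geometric graphs. Finally, we show that the uniqueness assertions of [1] are false under rigidity alone.

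Our proof has a precedent in elasticity. Knops and Stuart [13] used a conservation law to prove uniqueness of equilibria of clamped star-shaped bodies. Rosakis [14] treated partly clamped bodies, and our anchor placement is his partition condition with the origin sent to infinity. The corresponding translation identity for semilinear equations is due to Esteban and Lions [15]. The elasticity theorems concern smooth, orientation-preserving deformations and rank-one convex energies. Our profiles may jump and fold, and the interaction is nonlocal. We use the Nash inequalities in place of smoothness and convexity.

## II. Problem Formulation

### A. Noisy SNL problem

A planar network has $N$ non-anchor nodes $\mathcal N_s$ and $M$ anchors $\mathcal N_a$, with true positions $x_i^\star$. Put $n=N+M$. Write $i\sim j$ if $i\ne j$ and $|x_i^\star-x_j^\star|\le r$. Let $\mathcal E$ be the set of such pairs that contain a non-anchor node. The data are
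$$x_l=x_l^\star+\epsilon_l\quad(l\in\mathcal N_a),\qquad d_{ij}^2=|x_i^\star-x_j^\star|^2+\mu_{ij}\quad(\{i,j\}\in\mathcal E).$$
The noise level $\delta$ is the largest of all $|\epsilon_l|$ and $|\mu_{ij}|$. No statistical model is assumed for the noise.

### B. Potential game formulation

Player $i\in\mathcal N_s$ chooses $x_i\in\mathbb R^2$. Compact strategy sets are discussed in Remark 1. As in [1], the payoff to be minimized and the potential are
$$J_i(x_i,\boldsymbol x_{-i})=\sum_{j\sim i}\big(|x_i-x_j|^2-d_{ij}^2\big)^2,\qquad \Phi(\boldsymbol x)=\sum_{\{i,j\}\in\mathcal E}\big(|x_i-x_j|^2-d_{ij}^2\big)^2 .$$
A unilateral deviation changes $J_i$ and $\Phi$ by the same amount.

**Definition 1 (NE).** A best response of player $i$ is a global minimizer of $J_i(\cdot,\boldsymbol x_{-i})$. A profile is an NE if every player plays a best response. Equivalently, its Nash gap vanishes:
$$\Gamma(\boldsymbol x)=\sum_{i\in\mathcal N_s}\Big(J_i(x_i,\boldsymbol x_{-i})-\min_y J_i(y,\boldsymbol x_{-i})\Big)=0 .$$

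We measure errors in the normalized norm $\|\boldsymbol\psi\|^2=\frac1n\sum_{i\in\mathcal N_s}|\psi_i|^2$.

### C. Deployment of nodes and anchors

**Assumption 1.** The $n$ nodes are independent and uniform in
$$D=\{(s,t):0\le s\le1,\ g_-(s)\le t\le g_+(s)\}.$$
Here $g_-$ is convex, $g_+$ is concave, both are Lipschitz, $g_-=g_+$ at $s=0$ and $s=1$, and $g_-<g_+$ in between.

Every convex polygon has this form after a similarity transformation. For $y=(s,t)$, let $H(y)=t-g_-(s)$ be the height above the lower boundary.

**Assumption 2.** A node at $y$ is an anchor, independently of the others, with probability
$$p(y)=\min\{1,\max\{0,\,2-H(y)/b\}\},\qquad b=C_0r .$$
The constant $C_0$ depends only on $D$ and is given in Appendix A.

Thus all nodes below height $b$ are anchors, none above height $2b$ is, and the anchor fraction is $O(r)$. We address three questions.

(i) Is the NE unique, and how far is it from $\boldsymbol x^\star$?

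(ii) Can the nodes reach it from an arbitrary guess?

(iii) Is a condition on the anchors necessary?

## III. Existence and Uniqueness of NE

Our main result answers the first question. It is proved in Appendix D.

**Theorem 1.** *Under Assumptions 1 and 2, there are $r_0,\kappa>0$, depending only on $D$, with the following property. Let $r\le r_0$ and $n\ge r^{-\kappa}$. With probability at least $1-\exp(-r^\kappa n)$, simultaneously for all noise of level $\delta\le r^{2\kappa}$:*

*i) the game has exactly one NE $\boldsymbol x^\Diamond$, which is the unique global minimizer of $\Phi$;*

*ii) $\max_i|x_i^\Diamond-x_i^\star|\le r^{-\kappa}\delta$. In particular, $\boldsymbol x^\Diamond=\boldsymbol x^\star$ in the noiseless case.*

For example, with $r=n^{-1/(2\kappa)}$, the sensing range, the anchor fraction and the failure probability all tend to zero. The theorem rests on a global bound in terms of the Nash gap, proved in Appendix C.

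**Lemma 1.** *In the setting of Theorem 1, and on the same event, there is a compact set $\mathcal K$ of profiles that contains $D^N$ and every NE, and is preserved by single best-response updates. For every $\boldsymbol x\in\mathcal K$ and every global minimizer $\boldsymbol x^\Diamond$ of $\Phi$,*
$$n^2\|\boldsymbol x-\boldsymbol x^\Diamond\|^2\le r^{-\kappa}\Gamma(\boldsymbol x),\qquad \Phi(\boldsymbol x)-\Phi(\boldsymbol x^\Diamond)\le r^{-\kappa}\Gamma(\boldsymbol x).\tag{1}$$

The idea is to test one deviation for each player: it copies the position error of a node slightly below it. When the resulting Nash inequalities are added, the interior terms cancel to first order. Two boundary terms of the same sign remain, so both must vanish. One shows that the anchors exert no force on the network. The other shows that the upper boundary is correctly placed. A dilation identity then shows that all residuals vanish.

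Lemma 1 also answers the second question, for the simplest possible dynamics.

> **Algorithm 1**
>
> **Initialization:** any $\boldsymbol x^0\in D^N$.
>
> **For** $k=0,1,2,\dots$: choose $i\in\mathcal N_s$ uniformly at random, replace $x_i^k$ by a best response to $\boldsymbol x_{-i}^k$, and keep the other estimates.

An update uses only the neighbors' estimates and ranges. It is a squared-range least-squares problem in two variables, which can be solved globally [16].

**Theorem 2.** *In the setting of Theorem 1, and on the same event, Algorithm 1 converges almost surely to $\boldsymbol x^\Diamond$. Moreover,*
$$\mathbb E\,\Phi(\boldsymbol x^k)-\Phi(\boldsymbol x^\Diamond)\le\Big(1-\frac{r^\kappa}{N}\Big)^k\big(\Phi(\boldsymbol x^0)-\Phi(\boldsymbol x^\Diamond)\big),$$
$$\mathbb E\|\boldsymbol x^k-\boldsymbol x^\star\|^2\le r^{-\kappa}\big(e^{-r^\kappa k/N}+\delta^2\big).$$

The proof is in Appendix D. The resulting bound on the number of updates per node does not depend on $n$.

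The next theorem, proved in Appendix E, answers the third question.

**Theorem 3.** *Under Assumption 1, there are $c_*,r_0,\kappa>0$, depending only on $D$, such that for $r\le r_0$ and $n\ge r^{-\kappa}$ the following holds with probability at least $1-\exp(-r^\kappa n)$. The sensing graph is generically globally rigid. However, for every set of $M\ge3$ anchors of which at most $c_*r^5n$ lie in $\{s>c_*\}$, the noiseless game has an NE $\boldsymbol x$ with $\|\boldsymbol x-\boldsymbol x^\star\|\ge c_*$.*

An anchor fraction of order $r$ therefore suffices when it is well placed, a fraction below $c_*r^5$ never suffices, and a constant fraction can fail when it is badly placed.

**Remark 1.** In [1], player $i$ is confined to a compact convex set $\Omega_i$. Theorems 1 and 2 hold whenever each $\Omega_i$ contains the disc of radius $r^{-\kappa}$ about $x_i^\star$; see the end of Appendix A. Theorem 3 holds whenever each $\Omega_i$ contains $D$ and its mirror image in the line $s=c_*$. It thus gives counterexamples to [1, Theorems 1 and 2].

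## IV. Examples

*Square.* Take $g_\pm(s)=\pm\min\{s,1-s\}$. The anchors line two adjacent sides of a square. About half of the nodes lie outside their convex hull, and the NE is still unique. If only the anchors near the corner $(0,0)$ are kept, Theorem 3 gives a folded NE.

*Triangle.* Place the longest side on $t=0$, so that $g_-=0$. Anchors along this one side suffice, although all but an $O(r)$ fraction of the nodes lie outside their convex hull.

*Disc and other convex fields.* Cut off two small caps at the left and right ends, using steep lines that slope down toward the middle. After rescaling, the remaining region satisfies Assumption 1. Make the nodes in the caps anchors. They have no non-anchor neighbors and do not affect the game. Every convex field is therefore covered, with an arbitrarily small fixed fraction of anchors.

## V. Concluding Remarks

We have shown that uniqueness of the NE in the SNL game depends on where the anchors are, and does not follow from rigidity. A thin graded layer on one side of the field gives uniqueness, stability under noise, and global linear convergence of best responses.

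The exponent $\kappa$ given by the proof is large, so the results do not reach the connectivity threshold. They concern NE, and do not exclude local minima from which a node can escape by a jump. Open directions include i) finding the smallest admissible node density, ii) removing the grading of the layer, and iii) treating anchors around the whole perimeter, where the boundary terms in our proof have opposite signs.

## Appendix A: Random Deployments

Throughout, $r$ is small, and $C$, $c$ and the constants in $O(\cdot)$ depend only on $D$. We write $A\lesssim B$, or $A=O_r(B)$, if $|A|\le Cr^{-C}B$. Fixed powers of $r$ are thus ignored by this notation.

Let $\Lambda\ge1$ be a Lipschitz constant for $g_\pm$, for $H$, and for the upper boundary curve $z(s)=(s,g_+(s))$. By convexity, there is $c_D\in(0,1]$ such that $D\cap B(y,\rho)$ contains a disc of radius $c_D\rho$ for all $y\in D$ and $\rho\le1$. Set $C_0=16\Lambda/c_D^4$.

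Give each node an independent uniform mark $\theta_i\in[0,1]$, and make it an anchor if $\theta_i\le p(x_i^\star)$. Define
$$X=D\times[0,1],\qquad S=\{(y,\theta)\in X:\theta>p(y)\}.$$
Call the deployment *$\gamma$-regular* if $n\ge1/\gamma$ and, up to null sets, $X$ can be partitioned into sets $X_i$, one for each node, such that:

- the volume of $X_i$ lies between $(1-\gamma)|D|/n$ and $(1+\gamma)|D|/n$;
- $|y-x_i^\star|\le\gamma$ for $(y,\theta)\in X_i$;
- $X_i\subset S$ for non-anchor nodes and $X_i\subset X\setminus S$ for anchors.

**Lemma 2.** *For each $K\ge6$ there is $\kappa$ such that, for small $r$ and $n\ge r^{-\kappa}$, the deployment is $r^K$-regular with probability at least $1-\exp(-r^\kappa n)$.*

*Proof.* Put $\gamma=r^K$. The volume-preserving, bi-Lipschitz shear $(s,t,\theta)\mapsto(s,H,\theta)$ maps $S$ and $X\setminus S$, up to null sets, to convex sets of volume at least $cr$. In each, take the Voronoi cells of a maximal $\gamma/(4\Lambda)$-separated set, and map them back. The cells have diameter at most $\gamma$ and, by convexity, volume at least $cr\gamma^3$.

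By the Chernoff bound, every cell contains its expected number of marked nodes up to a factor $1\pm\gamma/2$, except with probability $Cr^{-1}\gamma^{-3}\exp(-cr\gamma^5n)$. This is at most $\exp(-r^\kappa n)$ for $\kappa=5K+2$. Split each cell into pieces of equal volume, one for each node it contains. ∎

From now on the deployment is $\gamma$-regular with $\gamma\le r^6$, and $\delta\le1$. The $\gamma$-neighborhood of the boundary of a convex set $U\subset D$ has area $O(\gamma)$. Hence, for each monomial $q$ of degree at most two,
$$\frac1n\sum_{x_i^\star\in U}q(x_i^\star)=\frac1{|D|}\int_Uq+O(r^6).\tag{2}$$
In particular, a disc or square in $D$ of size comparable to $r$ contains $\Theta(nr^2)$ nodes. Their centroid is within $O(r^4)$ of its center, and their covariance has eigenvalues $\Theta(r^2)$. Deleting one node does not affect these statements.

We use the following inequality of Tu et al. [17, Lemma 5.4]. If $U,V\in\mathbb R^{m\times2}$ and $V$ has rank two, then
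$$\min_{Q^TQ=I}\|U-VQ\|_F^2\le\frac{\|UU^T-VV^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(V)^2}.$$
A centered Gram matrix is $-\frac12$ times the doubly centered matrix of squared distances. So, if the true positions of a node set $P$ have covariance at least $\nu I$, then for any points $x_i$ some isometry $T$ satisfies
$$\frac1{|P|}\sum_{i\in P}|x_i-Tx_i^\star|^2\le\frac1{\nu|P|^2}\sum_{i,j\in P}\big(|x_i-x_j|^2-|x_i^\star-x_j^\star|^2\big)^2.\tag{3}$$

Let $\Phi_0$ be the potential for exact data.

**Lemma 3.** *i) Every profile satisfies $\|\boldsymbol x-\boldsymbol x^\star\|^2\lesssim\Phi_0(\boldsymbol x)/n^2$.*

*ii) There is $C_1$ such that $\Phi\le C_1n^2$ on $D^N$ and at every NE.*

*iii) There is $R\lesssim1$, with $R\ge\operatorname{diam}D$, such that if $\Phi(\boldsymbol x)\le C_1n^2$, then every best response $\hat x_i$ to $\boldsymbol x_{-i}$ satisfies $|\hat x_i-x_i^\star|\le R$.*

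*Proof.* For $y\in D$, let the patch $P_y$ consist of the nodes within $r/2$ of $y$. Patches are cliques, and $O(r^{-2})$ of them cover the network. If $|y-y'|\le r/4$, then $P_y\cap P_{y'}$ contains all nodes of a disc of radius $c_Dr/4$ in $D$. Each patch is joined by $O(1/r)$ such overlaps to a patch centered on the lower boundary, which contains only anchors.

i) Apply (3) to each patch, taking the identity for the anchor patch. On an overlap, the two isometries differ by $O_r(\Phi_0/n^2)$ in mean square. Their difference is affine, so by the covariance bound it is $O_r(\Phi_0^{1/2}/n)$ on all of $D$. Summing along the chain bounds the distance of each isometry from the identity, and i) follows.

ii) The claim is clear on $D^N$. At an NE, write $\Delta=x_i-x_j$ and $e=|\Delta|^2-d_{ij}^2$ for each edge. Let $\Delta^\star=O(1)$ be the value of $\Delta$ at the profile $\boldsymbol x^\star$. Adding the players' first-order conditions in the directions $x_i^\star-x_i$ gives
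$$\sum_{\mathcal E}e\,\Delta\cdot(\Delta-\Delta^\star)\le0 .$$
Each term equals $e^2+O(|e|+|e|^{3/2})$, which is at least $e^2/2-C$.

iii) In each patch, $\sum_{i,j}|x_i-x_j|^4\le Cn^2$. By Jensen's inequality, the fourth central moment of the estimates in a patch is $O_r(1)$. The means of overlapping patches therefore differ by $O_r(1)$, and the chains give $\sum_j|x_j|^4\lesssim n$. Hence
$$\sum_{j\sim i}|\hat x_i-x_j|^4\lesssim J_i(\hat x_i,\boldsymbol x_{-i})+n\le J_i(x_i^\star,\boldsymbol x_{-i})+n\lesssim n .$$
Node $i$ has at least $cnr^2$ neighbors, so $|\hat x_i|\lesssim1$. ∎

Define
$$\mathcal K=\{\boldsymbol x:\ \Phi(\boldsymbol x)\le C_1n^2,\ \max_i|x_i-x_i^\star|\le R\}.$$
By Lemma 3, this compact set contains $D^N$ and every NE, and is preserved by best-response updates.

The proof of ii) also applies to an NE with convex strategy sets $\Omega_i\supset B(x_i^\star,R)$. By iii), such an NE is an NE of the unconstrained game. This justifies the first claim of Remark 1.

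## Appendix B: A Continuum Game

Let $\varphi:\mathbb R^2\times[0,1]\to\mathbb R^2$ be measurable, with $|\varphi|\le R$ and $\varphi=0$ outside $S$. It represents the position errors. Write $\xi=(y,\theta)$, $\xi'=(y',\theta')$ and $u(\xi)=y+\varphi(\xi)$. Define
$$f(h,v)=\mathbf 1_{|h|\le r}\big(|h+v|^2-|h|^2\big)^2,\qquad W(y,v)=\int_Xf\big(y-y',v-\varphi(\xi')\big)\,d\xi',$$
$$m(y)=\min_{|v|\le R+1}W(y,v),\qquad E=\int_XW(y,\varphi(\xi))\,d\xi .$$
Thus $W(y,v)$ is the payoff of a node at $y$ that plays $y+v$.

For $|v|\le R+1$, the function $W$ and its first two derivatives in $v$ are $O_r(1)$. Both $W$ and $m$ are $O_r(1)$-Lipschitz in $y$. One short gradient step gives
$$|\nabla_vW(y,v)|^2\lesssim W(y,v)-m(y)\qquad(|v|\le R).\tag{4}$$
Points near the lower boundary see only anchors, so
$$W(y,0)=m(y)=0\qquad\text{if }y\in D\text{ and }H(y)\le b-\Lambda r.\tag{5}$$

**Lemma 4.** *If $\eta>0$ and $\int_S\big(W(y,\varphi(\xi))-m(y)\big)d\xi\le\eta$, then $E\lesssim\eta^{1/432}$.*

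*Proof.* Since $E\lesssim1$, we may assume that $\eta$ is below any fixed power of $r$. Put $G(y)=W(y,0)-m(y)\ge0$ and $L=\{y\in D:b\le H(y)\le2b\}$.

**Step 1: Copying the error from below.** We claim that
$$\int_0^1m(z(s))\,ds+\int_LG\lesssim\eta^{1/3}.\tag{6}$$
Let $a=(0,-\tau)$ with $0<\tau\le r$, and consider
$$I=\int_XW\big(y,\varphi(y+a,\theta)\big)\,d\xi .$$

For a lower bound, note that $p(y+a)\ge p(y)$, and that $\varphi(y+a,\theta)=0$ when $\theta\le p(y+a)$. On $X\setminus S$, the integrand therefore equals $W(y,\varphi(\xi))$. On $S$ it is at least $m(y)$, and it equals $m(y)+G(y)$ when $p(y)<\theta\le p(y+a)$. This interval of marks has length $\tau/b$ when $b+\tau\le H(y)\le2b$. Hence
$$I\ge E-\eta+\frac\tau b\int_LG-O_r(\tau^2).\tag{7}$$

For an upper bound, change variables, so that $I$ is the integral of $W(y-a,\varphi(\xi))$ over $(D+a)\times[0,1]$. The part with $y\notin D$ lies below the lower boundary and contributes zero by (5). The set $D\setminus(D+a)$ is the layer of vertical thickness $\tau$ under the upper boundary. In this layer, at abscissa $s$,
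$$W(y-a,\varphi(\xi))\ge m(z(s))-O_r(\tau).$$
Where $D$ itself is thinner than $\tau$, we have $m(z(s))=0$ by (5). Therefore
$$I\le E(a)-\tau\int_0^1m(z(s))\,ds+O_r(\tau^2),\tag{8}$$
where
$$E(a)=\int_X\int_Xf\big(y-y'-a,\varphi(\xi)-\varphi(\xi')\big)\,d\xi'd\xi .$$

We have $E(0)=E$. Since $f(-h,-v)=f(h,v)$, exchanging $\xi$ and $\xi'$ gives $E(a)=E(-a)$. Expand the polynomial in $f$ and integrate out the marks. This writes $E(a)$ as a sum of boundedly many terms
$$\iint k(y-y'-a)\,\psi(y)\psi'(y')\,dy\,dy'.$$
Here $\psi,\psi'=O_r(1)$ are supported in $D$, and $k(h)$ is $\mathbf 1_{|h|\le r}$ times a monomial of degree at most two.

The Fourier transform of the indicator of a disc, and each of its derivatives, decays with exponent $3/2$. Thus $|\hat k(\omega)|\lesssim|\omega|^{-3/2}$. Also $1-\cos x\le2|x|^{3/2}$ for all real $x$. Plancherel's theorem gives
$$|E(a)-E|=\Big|\frac{E(a)+E(-a)}2-E(0)\Big|\lesssim\max_k\sup_\omega\,(1-\cos(a\cdot\omega))\,|\hat k(\omega)|\lesssim\tau^{3/2}.$$
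Together with (7) and (8), this bounds the left side of (6) by $O_r(\eta/\tau+\tau^{1/2})$. Take $\tau=\eta^{2/3}$.

**Step 2: All forces are small.** Let $F(\xi)=\nabla_vW(y,\varphi(\xi))$, for anchors as well as players. We claim that
$$\int_X|F|\lesssim\eta^{1/6}.\tag{9}$$
By (4) and (6),
$$\int_S|F|^2\lesssim\eta,\qquad\int_L|\nabla_vW(y,0)|^2dy\lesssim\eta^{1/3}.\tag{10}$$
This covers the players and the anchors over $L$. The remaining anchors have $H<b$, and the only players in their range belong to $S_0=S\cap\{H\le b+\Lambda r\}$.

Fix $\xi\in S_0$. Put $q=y-u(\xi')$ and $e_0=|q|^2-|y-y'|^2$. Then
$$W(y,v)-W(y,0)-\nabla_vW(y,0)\cdot v=\int_{X,\ |y-y'|\le r}\Big(2e_0|v|^2+\big(2q\cdot v+|v|^2\big)^2\Big)d\xi'.$$
In this integral, $1-p(y')\le2\Lambda r/b=c_D^4/8$. For players, $e_0\ge-r^2$, so they contribute at least $-\pi c_D^4r^4|v|^2/4$.

For anchors, $e_0=0$ and $q=y-y'$. They have density at least $1/2$ over a disc of radius $c_Dr$. The function $2q\cdot v+|v|^2$ is affine in $y'$ with gradient $-2v$, so they contribute at least $\pi c_D^4r^4|v|^2/2$. The total is at least $\pi c_D^4r^4|v|^2/4$.

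Take $v=\varphi(\xi)$ and use $W(y,0)\ge m(y)$ to get
$$|\varphi(\xi)|^2\lesssim W(y,\varphi(\xi))-m(y)+|\nabla_vW(y,0)|^2 .$$
Since $S_0$ lies over $L$, (10) gives $\int_{S_0}|\varphi|^2\lesssim\eta^{1/3}$. At each remaining anchor, $|F|\lesssim\int_{S_0}|\varphi|\lesssim\eta^{1/6}$. This proves (9).

**Step 3: The boundary is correctly placed.** We claim that
$$W(z,0)\lesssim\eta^{1/72}\qquad\text{for all }z\in\partial D.\tag{11}$$
On the lower boundary this follows from (5). On the upper boundary, (6) and the Lipschitz bound give $m(z)\lesssim\eta^{1/6}$. For such $z$, let $w(z)=z+v$, where $v$ attains $m(z)$. Choose $w(z)=z$ whenever (5) applies.

Put $\zeta=\eta^{1/36}$. Let $z,z'$ be upper boundary points with $|z-z'|\le r/2$. The set $(D\cap B(z,\zeta))\times[0,1]$ has volume at least $c\zeta^2$ and is within range of both points. It therefore contains some $\xi$ with
$$\big||w(z)-u(\xi)|^2-|z-y|^2\big|+\big||w(z')-u(\xi)|^2-|z'-y|^2\big|\lesssim\eta^{1/12}/\zeta=\zeta^2 .$$
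The first term gives $|w(z)-u(\xi)|\lesssim\zeta$. The second then gives
$$|w(z)-w(z')|^2=|z-z'|^2+O_r(\zeta).\tag{12}$$

Now fix $z=z(s)$. If $s$ is within $r/(4\Lambda)$ of $0$ or $1$, then (5) applies. Otherwise, inscribe a polygonal path $z_0,\dots,z_k$ in the upper boundary, from $z(0)$ to $z(1)$, with $z$ as a vertex and with abscissa steps in $[r/(8\Lambda),r/(4\Lambda)]$. Then $k=O(1/r)$. By concavity, its clockwise turning angles satisfy
$$\alpha_j\ge0,\qquad\sum_j\alpha_j\le2\arctan\Lambda<\pi .$$

Let $\alpha_j'\in(-\pi,\pi]$ be the clockwise turning angles of $w(z_0),\dots,w(z_k)$. Apply (12) to each three consecutive vertices. The law of cosines and the $\frac12$-Hölder continuity of $\arccos$ give
$$|\alpha_j'|\le\alpha_j+O_r(\zeta^{1/2}).$$
In particular, $\sum_j|\alpha_j'|<\pi$. By (5), the two paths have the same first side and the same last side. Their total turning angles agree modulo $2\pi$, and hence are equal.

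The differences $\alpha_j'-\alpha_j$ thus sum to zero, and each is at most $O_r(\zeta^{1/2})$. It follows that $\sum_j|\alpha_j'-\alpha_j|\lesssim\zeta^{1/2}$. Corresponding side lengths differ by $O_r(\zeta)$, so $|w(z)-z|\lesssim\zeta^{1/2}$. Since $W$ is Lipschitz in $v$, (11) follows.

**Step 4: Errors near the boundary do not point inward.** Define
$$\beta(y)=\int_{D\cap B(y,r)}|y-y'|^2(y-y')\,dy'=\int_{B(y,r)\setminus D}|y'-y|^2(y'-y)\,dy'.$$
With $\lambda=\eta^{1/432}$, we claim that
$$\int_X\varphi(\xi)\cdot\beta(y)\,d\xi\ge-O_r(\lambda).\tag{13}$$

Call $\xi$ *bad* if $|\varphi(\xi)|\ge\lambda$ and some $z\in\partial D$ satisfies $|z-y|\le r-\lambda$ and $\varphi(\xi)\cdot(z-y)<0$. In that case, every $z'\in\partial D$ within arc length $\lambda/4$ of $z$ is within range of $y$, and
$$|u(\xi)-z'|^2-|y-z'|^2=|\varphi(\xi)|^2-2\varphi(\xi)\cdot(z'-y)\ge\lambda^2/2 .$$
Integrating (11) over $\partial D$ and using Fubini's theorem, we find that the bad set has volume $O_r(\eta^{1/72}\lambda^{-5})=O_r(\lambda)$. The bad points and the points with $|\varphi|<\lambda$ therefore contribute $O_r(\lambda)$ to (13).

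For any other $\xi$ with $y$ in the interior of $D$, the open half-disc
$$\{y':|y'-y|<r-\lambda,\ \varphi(\xi)\cdot(y'-y)<0\}$$
does not meet $\partial D$. It is connected and has $y$ in its closure, so it lies in $D$. Thus $\varphi(\xi)\cdot(y'-y)\ge0$ on $B(y,r)\setminus D$, except in an annulus of width $\lambda$. The second formula for $\beta$ gives $\varphi(\xi)\cdot\beta(y)\ge-O_r(\lambda)$, which proves (13).

**Step 5: Dilation.** Write $h=y-y'$ and
$$e=|u(\xi)-u(\xi')|^2-|h|^2\ \ge\ 2h\cdot\big(\varphi(\xi)-\varphi(\xi')\big).$$
All integrals over pairs are restricted to $|h|\le r$. We have $E=\iint e^2$ and $F(\xi)=4\int e\,(u(\xi)-u(\xi'))\,d\xi'$. Symmetrizing in $\xi$ and $\xi'$ gives
$$\frac12\int_XF\cdot u=\iint e\,|u(\xi)-u(\xi')|^2=E+\iint e\,|h|^2\ \ge\ E+4\int_X\varphi\cdot\beta .$$
By (9) and (13), $E\lesssim\eta^{1/6}+\lambda\lesssim\eta^{1/432}$. ∎

## Appendix C: Proof of Lemma 1

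A global minimizer $\boldsymbol x^\Diamond$ exists because every node is connected to an anchor. It is an NE, so it lies in $\mathcal K$. On $\mathcal K$, noisy and exact residuals differ by $O_r(\delta)$. Lemma 3 i) therefore gives
$$\|\boldsymbol x-\boldsymbol x^\star\|^2\lesssim\Phi(\boldsymbol x)/n^2+\delta^2\qquad(\boldsymbol x\in\mathcal K).\tag{14}$$
Since $\Phi(\boldsymbol x^\Diamond)\le\Phi(\boldsymbol x^\star)\lesssim n^2\delta^2$, we have $\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|\lesssim\delta$.

Fix $\boldsymbol x\in\mathcal K$ and put $\sigma=\|\boldsymbol x-\boldsymbol x^\star\|+\delta$.

**Step 1: A small gap forces a small error.** Set $\varphi=x_i-x_i^\star$ on $X_i$ for $i\in\mathcal N_s$, and $\varphi=0$ elsewhere. For such $i$, for $\xi\in X_i$ and for $|v|\le R+1$,
$$W(y,v)=\frac{|D|}nJ_i(x_i^\star+v,\boldsymbol x_{-i})+O_r(\gamma+\delta).$$
Indeed, the two range cutoffs disagree only over an annulus of area $O(\gamma)$, and $X_i$ has volume $O(\gamma)$. Elsewhere the integrand and the summand differ by $O_r(\gamma+\delta)$. In the same way, $E=2|D|^2\Phi_0(\boldsymbol x)/n^2+O_r(\gamma)$.

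Lemma 4 thus applies with $\eta\lesssim\Gamma(\boldsymbol x)/n^2+\gamma+\delta$. With Lemma 3 i), it gives
$$\sigma^2\lesssim\big(\Gamma(\boldsymbol x)/n^2+\gamma+\delta\big)^{1/432}.\tag{15}$$

**Step 2: Best responses are uniformly accurate.** Define
$$q_i(v)=\frac1n\sum_{j\sim i}\big(2(x_i^\star-x_j^\star)\cdot v+|v|^2\big)^2 .$$
The covariance bound following (2) gives $|v|^2\lesssim q_i(v)$. The coefficients of the polynomial $v\mapsto J_i(x_i^\star+v,\boldsymbol x_{-i})/n$ differ from those of $q_i$ by $O_r(\sigma)$.

Let $\hat x_i=x_i^\star+v_i$ be a best response, so that $|v_i|\le R$. Comparing it with $x_i^\star$ gives $q_i(v_i)\lesssim\sigma|v_i|$. Hence
$$\max_i|\hat x_i-x_i^\star|\lesssim\sigma,\qquad\max_i|x_i^\Diamond-x_i^\star|\lesssim\delta.\tag{16}$$
The second bound is the first applied to the NE $\boldsymbol x^\Diamond$.

**Step 3: A linear bound near the truth.** Suppose that $\sigma\le r^{K_1}$, for a sufficiently large constant $K_1$. The polynomial
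$$v\mapsto\big(J_i(\hat x_i+v,\boldsymbol x_{-i})-J_i(\hat x_i,\boldsymbol x_{-i})\big)/n$$
has no constant or linear term. Its other coefficients are within $O_r(\sigma)$ of those of $q_i$. It is therefore at least $q_i(v)/2$ for $|v|\le2R$. Taking $v=x_i-\hat x_i$ and summing over $i$ gives
$$\|\boldsymbol x-\hat{\boldsymbol x}\|^2\lesssim\Gamma(\boldsymbol x)/n^2.\tag{17}$$

Apply Lemma 3 i) to $\boldsymbol x^\star+t\boldsymbol\psi$ and let $t\to0$. This gives $n^2\|\boldsymbol\psi\|^2\lesssim\nabla^2\Phi_0(\boldsymbol x^\star)[\boldsymbol\psi,\boldsymbol\psi]$. By (16), on the segment from $\boldsymbol x^\Diamond$ to $\hat{\boldsymbol x}$, the Hessian form of $\Phi$ differs from this form by $O_r(\sigma n^2\|\boldsymbol\psi\|^2)$. Consequently,
$$n^2\|\hat{\boldsymbol x}-\boldsymbol x^\Diamond\|^2\lesssim\sum_i\nabla_i\Phi(\hat{\boldsymbol x})\cdot(\hat x_i-x_i^\Diamond).$$
Since $\nabla_iJ_i(\hat x_i,\boldsymbol x_{-i})=0$, we have $|\nabla_i\Phi(\hat{\boldsymbol x})|\lesssim n\|\hat{\boldsymbol x}-\boldsymbol x\|$. Hence $\|\hat{\boldsymbol x}-\boldsymbol x^\Diamond\|\lesssim\|\hat{\boldsymbol x}-\boldsymbol x\|$, and (17) yields
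$$\|\boldsymbol x-\boldsymbol x^\Diamond\|^2\lesssim\Gamma(\boldsymbol x)/n^2.\tag{18}$$

**Step 4: Choice of exponents.** The constants in Steps 1–3 do not depend on $\gamma\le r^6$. By (15), we can choose $K\ge6$ so that $\sigma\le r^{K_1}$ whenever $\gamma$, $\delta$ and $\Gamma(\boldsymbol x)/n^2$ are all at most $r^K$. Work on the event of Lemma 2 for this $K$, with $\delta\le r^K$.

Then (18) holds if $\Gamma(\boldsymbol x)/n^2\le r^K$. It also holds otherwise, because $\|\boldsymbol x-\boldsymbol x^\Diamond\|\le2R$. Finally, Taylor's formula at $\boldsymbol x^\Diamond$ gives $\Phi(\boldsymbol x)-\Phi(\boldsymbol x^\Diamond)\lesssim n^2\|\boldsymbol x-\boldsymbol x^\Diamond\|^2$. Taking $\kappa$ large proves (1). ∎

## Appendix D: Proofs of Theorems 1 and 2

Every global minimizer of $\Phi$ is an NE. Every NE lies in $\mathcal K$ and has zero gap, so it equals $\boldsymbol x^\Diamond$ by (1). This proves Theorem 1 i). Part ii) is (16).

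The iterates of Algorithm 1 stay in $\mathcal K$, and
$$\mathbb E\big[\Phi(\boldsymbol x^{k+1})\mid\boldsymbol x^k\big]=\Phi(\boldsymbol x^k)-\Gamma(\boldsymbol x^k)/N .$$
With (1), this gives the first bound of Theorem 2. The second follows, after enlarging $\kappa$, from (14), $\Phi(\boldsymbol x^0)\le C_1n^2$ and $\Phi(\boldsymbol x^\Diamond)\lesssim n^2\delta^2$.

The sequence $\Phi(\boldsymbol x^k)$ is nonincreasing, so the first bound shows that it tends to $\Phi(\boldsymbol x^\Diamond)$ almost surely. Compactness of $\mathcal K$ and uniqueness of the minimizer give $\boldsymbol x^k\to\boldsymbol x^\Diamond$. ∎

## Appendix E: Proof of Theorem 3

We use only (2), which concerns the positions alone and holds with the required probability by Lemma 2. The patches in the proof of Lemma 3 are cliques, linked by overlaps of at least three nodes. The graph therefore contains a spanning trilateration graph, and is generically globally rigid [3].

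**Step 1: Profiles of low potential have an orientation.** Fix a closed square in the interior of $D$. Inside it, place a $k\times k$ array of square cells of side $\ell=r/5$, with a margin of one cell and with $k\ell\ge c$. The $3\times3$ block around each cell $\alpha$ of the array is a clique.

For a given profile, let $r^4\varepsilon_\alpha^2$ be the mean squared residual over pairs in this block. Let $\mathcal S=\{\boldsymbol x:\Phi(\boldsymbol x)\le c_2n^2r^7\}$, where $c_2$ is a small constant. This set is compact, and on it
$$\sum_\alpha\varepsilon_\alpha^2\le\frac{C\Phi}{n^2r^8}\le Cc_2k.\tag{19}$$

By (3), the estimates in the block are within $Cr\varepsilon_\alpha$, in root mean square, of an isometric image of the true positions. Let $Q_\alpha$ be the linear part of this isometry. Let $A_\alpha$ be the linear part of the least-squares affine fit of $x_i$ to $x_i^\star$ on the single cell $\alpha$. For every cell $\alpha'$ of the block,
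$$\|A_{\alpha'}-Q_\alpha\|_{\mathrm{op}}\le C_2\varepsilon_\alpha .$$

Call $\alpha$ *good* if $C_2\varepsilon_\alpha\le1/2$. Then $\det A_{\alpha'}$ is nonzero and has the sign of $\det Q_\alpha$ throughout the block. By (19), for small $c_2$ at most $k/10$ cells fail to be good. So at least $0.9k$ rows and $0.9k$ columns consist entirely of good cells.

The sign of $\det A_\alpha$ is constant along each of these rows and columns. Since they cross, they all have the same sign, which we call the orientation of $\boldsymbol x$. It is shared by at least $0.9k^2$ cells. Each $A_\alpha$ is continuous in $\boldsymbol x$, and a unilateral deviation changes at most one $A_\alpha$. The orientation is therefore locally constant on $\mathcal S$ and is preserved by unilateral deviations within $\mathcal S$.

**Step 2: There is an NE of negative orientation.** Take $c_*$ so small that the array and its margin lie in $\{s>c_*\}$. Reflect every non-anchor node of this half-plane in the line $s=c_*$, and leave the others at their true positions.

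Only two kinds of edges can have nonzero residual. At most $Cc_*n^2r^7$ edges meet an anchor in $\{s>c_*\}$, and their residuals are $O(1)$. The others cross the line and have residual at most $r^2$ in absolute value. The line cuts $D$ in a chord of length $O(c_*)$, so for small $r$ there are at most $Cc_*n^2r^3$ of these. Hence $\Phi\le Cc_*n^2r^7$, and the profile lies in $\mathcal S$ if $c_*$ is small.

Anchors make up an $O(r^3)$ fraction of each cell. Every $A_\alpha$ is therefore within $O(r^2)$ of a reflection, and the orientation is negative.

Now minimize $\Phi$ over the nonempty compact set of negatively oriented profiles in $\mathcal S$. A profitable deviation from a minimizer would lower $\Phi$, remain in $\mathcal S$ and keep the orientation. This is impossible, so the minimizer is an NE. The same argument applies after intersecting with closed strategy sets that contain the reflected profile, as claimed in Remark 1.

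**Step 3: This NE is far from the truth.** Let $\psi_\alpha$ be the mean of $x_i-x_i^\star$ over cell $\alpha$, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. The approximation on each block gives
$$(\psi_{\alpha+\mathbf e_1}-\psi_\alpha)\cdot\mathbf e_1+(\psi_{\alpha+\mathbf e_2}-\psi_\alpha)\cdot\mathbf e_2=\ell(\operatorname{tr}Q_\alpha-2)+O(r\varepsilon_\alpha+r^4).\tag{20}$$
We always have $\operatorname{tr}Q_\alpha\le2$. For at least $0.9k^2$ cells, $Q_\alpha$ is a reflection and has trace zero. Also, $\sum_\alpha\varepsilon_\alpha=O(k^{3/2})$ by (19).

Sum (20) over a concentric square subarray of side at least $k/2$. For small $r$, the right side is at most $-\ell k^2/4$. The left side telescopes to cells along the four sides of the subarray. There are at least $k/5$ such subarrays, and each cell occurs at most four times in their telescoped sums. Hence $\sum_\alpha|\psi_\alpha|\ge\ell k^3/80$, where the sum includes the margin. Each cell holds at least $cnr^2$ nodes, so
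$$\|\boldsymbol x-\boldsymbol x^\star\|\ge\frac1n\sum_i|x_i-x_i^\star|\ge cr^2\ell k^3\ge c',$$
where $c'>0$ depends only on $D$. Taking $c_*\le c'$ completes the proof. ∎
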